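\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\bar{\mathcal{P}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\Pe}{\mathrm{P_e}}
\newcommand{\hT}{\hat{T}}
\newcommand{\tth}{\tilde{\theta}}

\begin{document}
\title{Second-Order Asymptotics for Sequential Tests of Statistical Sequence Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In statistical sequence matching, one observes two databases of i.i.d.\ sequences with unknown distributions and must find the pairs that share a distribution. For a known number of matches, Zhou, Wang, Wei and Wang (2025) studied sequential tests whose expected stopping time is at most $N$ under every tuple $\theta$ of distributions, and found the optimal mismatch exponent $E(\theta)$. We determine the second-order term. Specifically, we characterize the functions $c$ for which one sequence of tests has mismatch probability at most $\exp(-NE(\theta)+c(\theta)\sqrt N+o(\sqrt N))$ under every $\theta$ with full support. The condition is that certain suprema of Gaussian processes have non-positive means. Our tests improve on the earlier test by a factor $\exp(-\Omega(\sqrt{N\log N}))$ under every such $\theta$. The choice $c\equiv0$ is possible for binary classification, but impossible whenever both databases contain an unmatched sequence. In the latter case, the optimal coefficient is asymptotic to $\sqrt{2E\log(1/E)}$ as the distributions of two unmatched sequences merge. We also prove a converse for an unknown number of matches: under the same constraint, sequential tests have no larger exponents than fixed-length tests.
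\end{abstract}

\section{Introduction}
Statistical classification asks which of several training sequences has the same unknown distribution as a testing sequence. Gutman~\cite{gutman} found asymptotically optimal fixed-length tests, and Zhou, Tan and Motani~\cite{ztm} derived their second-order asymptotics. Sequential classification was introduced by Haghifam, Tan and Khisti~\cite{htk}. Hsu, Li and Wang~\cite{hlw} required the expected stopping time to be at most $N$ under all generating distributions, and showed that the optimal exponent of binary classification is then a R\'enyi divergence. Li and Wang~\cite{lw} treated several sequential settings under this constraint in one framework.

Unnikrishnan~\cite{unni} extended classification to statistical sequence matching, where all pairs of identically distributed sequences in two databases must be identified. Large and small deviations of fixed-length tests were studied in~\cite{zhou24}. Zhou, Wang, Wei and Wang~\cite[Theorem 1]{source} found the optimal mismatch exponent of sequential tests when the number of matches is known. Zhou~\cite{zhou26} later gave exponentially consistent tests of low complexity. These results on sequential matching are of first order. The conclusion of~\cite{source} asks for a finer analysis along the lines of~\cite{litan}, and for a converse when the number of matches is unknown.

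For two known distributions, Li and Tan~\cite{litan} showed that a constraint on the expected stopping time leaves only an $O(1)$ correction to the logarithm of the error probability. They obtained a correction of order $\sqrt N$ under a probabilistic constraint, which Pan, Li and Tan~\cite{plt} studied for a composite hypothesis. The closest precedent for our condition is the work of Dragalin, Tartakovsky and Veeravalli~\cite{dtv} on finitely many known distributions. When several alternatives are equally close to the true one, the expected sample size of their tests contains a square-root term, whose coefficient is an expected maximum of Gaussian variables. In sequence matching, the hypotheses are continua whose closures intersect, and one test must meet the constraint under all their members. To the best of our knowledge, the second-order term was not known for this problem or for its specialization to classification.

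\subsection{Main Contributions}
For a known number of matches, we make three contributions. Firstly, we refine \cite[Theorem 1]{source} to second order, with matching achievability and converse results (Theorem~\ref{th:main}). Secondly, we give an explicit achievable coefficient of $\sqrt N$, and show that the test of~\cite{source} loses at least order $\sqrt{N\log N}$. Thirdly, we give a necessary and sufficient condition for the $\sqrt N$ term to be avoidable, and find its sharp size near tuples at which two hypotheses meet. The last two contributions form Theorem~\ref{th:cost}.

For an unknown number of matches, we show that the exponents of any sequential test obeying the universal constraint are attained by a fixed-length test (Theorem~\ref{th:unknown}).

\subsection{Organization for the Rest of the Paper}
Section~\ref{sec:pf} gives the model. Sections~\ref{sec:known} and~\ref{sec:unknown} state the results for known and unknown numbers of matches, and Sections~\ref{sec:proof} and~\ref{sec:proofu} prove Theorems~\ref{th:main} and~\ref{th:unknown}. Section~\ref{sec:conc} lists open questions. The appendices prove a geometric lemma and Theorem~\ref{th:cost}.

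\section{Problem Formulation and Existing Results}\label{sec:pf}
\subsection*{Notation}
The alphabet $\cX$ is finite with $|\cX|\ge2$, and logarithms are natural. We write $D(\cdot\|\cdot)$ for the KL divergence, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $x_+:=\max\{x,0\}$. The supremum of the empty set is $-\infty$. We use two facts about types~\cite[Section 11.1]{cover}. Sequences of length $k$ have at most $(k+1)^{|\cX|}$ types. Under $P$, the probability of the type $Q$ lies between $(k+1)^{-|\cX|}e^{-kD(Q\|P)}$ and $e^{-kD(Q\|P)}$.

\subsection{Case of Known Number of Matches}
\subsubsection{System Model}
Fix integers $M_1\ge M_2\ge K\ge1$ with $M_1\ge2$, and reals $\alpha,\beta>0$. The two databases contain $M_1$ and $M_2$ sequences, with disjoint index sets. The letter $i$ denotes an index in the first database, $j$ an index in the second, and $u,v$ indices in either. Set $w_i:=\alpha$ and $w_j:=\beta$.

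The sequences are independent, and sequence $v$ is i.i.d.\ with an unknown distribution $\theta_v$ on $\cX$. We call $\theta=(\theta_v)_v$ a tuple and denote the law of the data by $\PP_\theta$. By time $n\ge1$, the first $n_v:=\lceil w_vn\rceil$ symbols of sequence $v$ have been observed. Their types form the tuple $\hT_n=(\hT_{n,v})_v$.

Let $\cM_1,\ldots,\cM_{T_K}$ be the sets of $K$ disjoint pairs $(i,j)$, where $T_K=\binom{M_1}{K}\binom{M_2}{K}K!$. Hypothesis $t$ states that the matched pairs are those in $\cM_t$. As in~\cite{unni,source}, the distributions within a database are distinct. Accordingly, define
\begin{align}
\cP_t&:=\{\theta\text{ with full support}:\ \text{for }u\ne v,\ \theta_u=\theta_v\text{ iff $u,v$ form a pair in }\cM_t\},\\
\bP_t&:=\{\theta:\ \theta_i=\theta_j\text{ for all }(i,j)\in\cM_t\},
\end{align}
and $\cP:=\bigcup_t\cP_t$. The set $\bP_t$ is compact and convex, and is the closure of $\cP_t$. Each $\cP_t$ is both open and closed in $\cP$, and $\cP$ is a countable union of compact sets.

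\subsubsection{Performance Metric}
A test $\Phi=(\tau,\phi)$ consists of a stopping time $\tau$ and a decision $\phi$ made at time $\tau$. Independent randomization is allowed. The mismatch probability under $\theta\in\cP_l$ is $\Pe(\Phi|\theta):=\PP_\theta\{\phi\ne l\}$. The expected stopping time universality constraint is
\begin{align}
\EE_\theta[\tau]\le N\quad\text{for all }\theta\in\cP.\label{eq:con}
\end{align}
The function $\EE_\theta[\tau]=\sum_{n\ge0}\PP_\theta\{\tau>n\}$ is a sum of non-negative polynomials in $\theta$, so it is lower semicontinuous. Hence \eqref{eq:con} extends to every $\bP_t$ and is the same constraint as in~\cite{source}.

\subsubsection{Existing Result and Second-Order Formulation}
Let $a:=\frac{\alpha}{\alpha+\beta}$ and $\gamma:=\frac{\alpha\beta}{\alpha+\beta}$. For distributions with full support, define
\begin{align}
J(P,Q):=-(\alpha+\beta)\log\sum_xP(x)^aQ(x)^{1-a},\qquad E_t(\theta):=\sum_{(i,j)\in\cM_t}J(\theta_i,\theta_j).
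\end{align}
Here $J(P,Q)=\alpha D_{1-a}(Q\|P)$, where $D_{1-a}$ is the R\'enyi divergence. For $\theta\in\cP_l$, let $E(\theta):=\min_{t\ne l}E_t(\theta)$. This function is positive and continuous on $\cP$. By \cite[Theorem 1]{source}, it is the optimal mismatch exponent among exponentially consistent tests that satisfy \eqref{eq:con}.

Let $\{\Phi_N\}$ be tests such that $\Phi_N$ satisfies \eqref{eq:con}. We define their \emph{backoff} as
\begin{align}
c_\Phi(\theta):=\limsup_{N\to\infty}\frac{NE(\theta)+\log\Pe(\Phi_N|\theta)}{\sqrt N},\qquad\theta\in\cP.\label{eq:backoff}
\end{align}
A function $c:\cP\to\RR$ is \emph{achievable} if $c_\Phi\le c$ on all of $\cP$ for one such sequence of tests.

\subsection{Case of Unknown Number of Matches}\label{sec:pfu}
Here the decision ranges over the finite set $\cH$ of all sets of disjoint pairs, including the empty set. The universality constraint of \cite[Section II]{source} requires $\EE_\theta[\tau]\le N$ under every hypothesis in $\cH$. Tuples without matches are dense, so by lower semicontinuity this bound then holds for all tuples.

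\section{Main Results for the Case of Known Number of Matches}\label{sec:known}
\subsection{Preliminaries}
For tuples $\mu$ and $\theta$, let
\begin{align}
\DD(\mu\|\theta):=\sum_vw_vD(\mu_v\|\theta_v),\qquad G_t(\mu):=\min_{\nu\in\bP_t}\DD(\mu\|\nu).
\end{align}
The function $G_t$ is the sum of generalized Jensen--Shannon divergences used as a score in~\cite{source}. Let $U_{P,Q}$ be the distribution proportional to $P^aQ^{1-a}$. For $\theta$ with full support, let $\Pi_t(\theta)\in\bP_t$ be obtained by replacing both $\theta_i$ and $\theta_j$ with $U_{\theta_i,\theta_j}$, for each $(i,j)\in\cM_t$. Since
\[
\alpha\log\frac{U_{P,Q}}{P}=\gamma\log\frac QP+aJ(P,Q),\qquad
\beta\log\frac{U_{P,Q}}{Q}=-\gamma\log\frac QP+(1-a)J(P,Q),
\]
every tuple $\mu$ satisfies
\begin{align}
\DD(\mu\|\theta)=\DD(\mu\|\Pi_t(\theta))+E_t(\theta)-\gamma\sum_{(i,j)\in\cM_t}\Big\langle\mu_j-\mu_i,\log\frac{\theta_j}{\theta_i}\Big\rangle.\label{eq:id}
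\end{align}
The last term vanishes on $\bP_t$. Thus $\Pi_t(\theta)$ is the unique minimizer of $\DD(\cdot\|\theta)$ on $\bP_t$, and the minimum is $E_t(\theta)$.

For $\nu\in\bP_t$, define the set of \emph{rivals}
\begin{align}
\cR_t(\nu):=\{\theta\in\cP\setminus\cP_t:\ \DD(\nu\|\theta)=E(\theta)\}.
\end{align}
These are the tuples for which $\nu$ is a closest point of a wrong hypothesis. By \eqref{eq:id}, every $\theta\in\cP\setminus\cP_t$ has $\DD(\nu\|\theta)\ge E(\theta)$, with equality iff $E_t(\theta)=E(\theta)$ and $\Pi_t(\theta)=\nu$. In particular, every $\theta\in\cP$ belongs to at least one and at most $T_K-1$ of the sets $\cR_t(\nu)$.

Let $Z^\nu=(Z^\nu_{ij})_{(i,j)\in\cM_t}$ consist of independent centered Gaussian vectors in $\RR^{\cX}$ with covariance matrices $\mathrm{diag}(\nu_i)-\nu_i\nu_i^{\top}$. Define the linear function
\begin{align}
W_{t,\theta}(z):=\sqrt\gamma\sum_{(i,j)\in\cM_t}\Big\langle z_{ij},\log\frac{\theta_j}{\theta_i}\Big\rangle.
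\end{align}
With $t$ and $N$ understood, set $Z_n:=n\sqrt{\gamma/N}\,(\hT_{n,j}-\hT_{n,i})_{(i,j)\in\cM_t}$. Then \eqref{eq:id} gives
\begin{align}
n\DD(\hT_n\|\theta)=n\DD(\hT_n\|\Pi_t(\theta))+nE_t(\theta)-\sqrt N\,W_{t,\theta}(Z_n).\label{eq:key}
\end{align}

Finally, we call $c:\cP\to\RR$ \emph{regular} if it is the pointwise limit of a non-increasing sequence of lower semicontinuous functions $\cP\to(-\infty,\infty]$. Every finite pointwise limit superior of continuous functions is regular. This includes all continuous and all semicontinuous real functions.

\subsection{Sequential Test and Asymptotic Intuition}
For $N\ge2$, let
\begin{align}
m:=\lfloor N^{3/5}\rfloor,\qquad\ell(n):=(M_1+M_2)|\cX|\log((\alpha+\beta)n+2)+3\log(n+N).
\end{align}
Fix a function $c:\cP\to(-\infty,\infty]$, a non-empty compact set $\cC\subset\cP$ and $\varepsilon>0$. The test $\Phi_N(c,\cC,\varepsilon)$ stops at the first $n\ge N-m$ at which some $t$ satisfies
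\begin{align}
nG_t(\hT_n)&\le\ell(n),\label{eq:s1}\\
n\DD(\hT_n\|\theta)&\ge NE(\theta)-(c(\theta)+\varepsilon)\sqrt N+\ell(n)\quad\text{for all }\theta\in\cC\setminus\cP_t,\label{eq:s2}
\end{align}
and it outputs the smallest such $t$. In the proof, $\cC$ grows slowly to $\cP$ and $\varepsilon$ decreases slowly to zero.

Condition \eqref{eq:s1} has the form of the stopping rule in~\cite{source}, and it provides the first-order guarantee of that paper for tuples outside $\cC$. Condition \eqref{eq:s2} uses a threshold that depends on the distributions. This idea is due to Levitan and Merhav~\cite{lm} and was used for sequential tests in~\cite{lw}.

To see what $c$ must satisfy, suppose that $\nu\in\cP_t$ is true. By \eqref{eq:key}, the evidence $n\DD(\hT_n\|\theta)$ against a rival $\theta$ is about $nE(\theta)-\sqrt N\,W_{t,\theta}(Z^\nu)$ for $n$ near $N$. It reaches the threshold in \eqref{eq:s2} at about time
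\[
N+\sqrt N\,\frac{W_{t,\theta}(Z^\nu)-c(\theta)}{E(\theta)}.
\]
With one rival, the Gaussian term averages to zero. With several rivals, the test must wait for the last one, and $c$ has to pay for the delay.

\subsection{Result and Discussions}
\begin{theorem}\label{th:main}
For $c:\cP\to\RR$, consider the condition
\begin{align}
\EE\bigg[\sup_{\theta\in\cR_t(\nu)}\frac{W_{t,\theta}(Z^\nu)-c(\theta)}{E(\theta)}\bigg]\le0\quad\text{for all $t$ and all }\nu\in\bP_t.\label{eq:G}
\end{align}
\begin{enumerate}
\item Every regular function that satisfies \eqref{eq:G} is achievable.
\item Conversely, every achievable function satisfies \eqref{eq:G}.
\item If $c_\Phi<\infty$ on $\cP$, then $c_\Phi$ is non-negative and regular.
\end{enumerate}
Consequently, $c$ is achievable if and only if $c\ge c'$ for some regular function $c'$ that satisfies \eqref{eq:G}.
\end{theorem}
The proof is in Section~\ref{sec:proof}. The main difficulty in the converse is that $\nu$ can lie in the closures of several hypotheses, in which case nothing forces the test to output $t$ under $\nu$. We classify these tuples and then move $\nu$ by $N^{-1/3}$. This is far enough to force the decision, and near enough to leave the $\sqrt N$ term unchanged.

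When $M_2=K=1$, the problem is $M_1$-ary classification, and hypothesis $t$ matches the testing sequence to training sequence $t$. For each $k\ne t$, at most one element $\theta$ of $\cR_t(\nu)$ lies in $\cP_k$. Indeed, $\Pi_t$ changes no training distribution except $\theta_t$. The testing distribution must therefore be $Q=\nu_k$, and the equation $U_{\theta_t,Q}=\nu_t$ determines $\theta_t$. Thus \eqref{eq:G} involves at most $M_1-1$ Gaussian variables. For $M_1=2$ it reduces to $c\ge0$, so the exponent of~\cite{hlw} is attained with zero backoff under all tuples in $\cP$ at once.

\subsection{Cost of Universality}
We now derive explicit consequences of \eqref{eq:G}. Define the dispersion
\begin{align}
V_t(\theta):=\gamma\sum_{(i,j)\in\cM_t}\mathrm{Var}_{U_{\theta_i,\theta_j}}\Big[\log\frac{\theta_j(X)}{\theta_i(X)}\Big],
\end{align}
which is the variance of $W_{t,\theta}(Z^\nu)$ when $\theta\in\cR_t(\nu)$. For $\theta\in\cP$, let $V(\theta):=\max\{V_t(\theta):E_t(\theta)=E(\theta)\}$, and set
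\begin{align}
c^*(\theta)&:=\sqrt{V(\theta)}\;\psi\bigg(\frac{\sqrt{V(\theta)}}{E(\theta)}\bigg)+2E(\theta),\\
\psi(y)&:=\sqrt{K|\cX|}+\sqrt{2\log(e+y)+4\log\log(e+y)}.
\end{align}

Group the indices of a tuple $\nu$ with full support into classes of equal distributions. We call $\nu$ \emph{ambiguous} if the classes with more than one element have one of the following forms:
\begin{itemize}
\item[(A)] there are $K+1$ of them, each a pair $(i,j)$;
\item[(B)] $\alpha=\beta$, and they are $K-2$ pairs $(i,j)$ and one class with two indices from each database.
\end{itemize}
An ambiguous tuple lies in at least two of the sets $\bP_t$.

\begin{theorem}\label{th:cost}
The following claims hold.
\begin{enumerate}
\item The function $c^*$ is achievable. In contrast, the sequential test $\Phi_N^0$ of \cite[Section III]{source} satisfies, for every $\theta\in\cP$,
\begin{align}
\log\Pe(\Phi^0_N|\theta)\ge-NE(\theta)+\Omega\big(\sqrt{N\log N}\big).\label{eq:old}
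\end{align}
\item Every achievable function is strictly positive on each set $\cR_t(\nu)$ with at least two elements. The zero function is achievable if and only if there is no such set. For each fixed $\theta$, the infimum of $c(\theta)$ over achievable $c$ is zero.
\item Let $\nu\in\bP_t$ be ambiguous. Then $\nu$ is an accumulation point of $\cR_t(\nu)$. For every achievable $c$, as $\theta\to\nu$ within $\cR_t(\nu)$,
\begin{align}
\liminf\frac{c(\theta)}{\sqrt{2E(\theta)\log(1/E(\theta))}}\ge1=\lim\frac{c^*(\theta)}{\sqrt{2E(\theta)\log(1/E(\theta))}}.
\end{align}
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cost}. By Claim 2, there is no smallest achievable function unless zero is achievable. This is why Theorem~\ref{th:main} describes a region.

Ambiguous tuples exist if $K<M_2$, and also if $K\ge2$ and $\alpha=\beta$. In these cases, a loss of order $\sqrt N$ cannot be avoided under all tuples, in contrast to the $O(1)$ correction for two known distributions~\cite{litan}. Two examples show how the sampling rates matter when $K=M_2$.
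\begin{itemize}
\item Let $M_1=M_2=K=2$. A tuple $\theta$ consists of two distributions $P\ne Q$, each appearing twice. Its projection onto the wrong hypothesis consists of $U_{P,Q}$ and $U_{Q,P}$. If $\alpha\ne\beta$, these determine $P$ and $Q$, since the linear system for the logarithms has determinant $2a-1\ne0$. Hence $c\equiv0$ is achievable. If $\alpha=\beta$, the projection is ambiguous, so every achievable function is positive everywhere.
\item Consider classification with $M_1\ge3$ and $\alpha>\beta$. Take $\nu\in\cP_1$ with $\nu_1=R$, $\nu_2\propto Re^{\delta g}$ and $\nu_3\propto Re^{-\delta g}$, where $g$ is non-constant and the other training distributions are fixed. As $\delta\to0$, the candidate rival in $\cP_2$ has $E_1/E_3\to1/(4a^2)<1$ by the expansion \eqref{eq:taylor} below, while $E_k$ stays bounded away from zero for $k>3$. It is therefore a rival for small $\delta$, and so is the candidate in $\cP_3$. Hence $c\equiv0$ is not achievable.
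\end{itemize}

\section{Main Results for the Case of Unknown Number of Matches}\label{sec:unknown}
\begin{theorem}\label{th:unknown}
Let $\{\Phi_N\}$ satisfy the universality constraint of Section~\ref{sec:pfu}. There are fixed-length tests $\{\Phi_N'\}$, with $\tau=N$, such that for every tuple $\theta$ with full support and every $H\in\cH$,
\begin{align}
\PP_\theta\{\Phi'_N\text{ outputs }H\}\le\exp\big(O(\sqrt N\log^{3/2}N)\big)\,\PP_\theta\{\Phi_N\text{ outputs }H\}.
\end{align}
The implied constant may depend on $\theta$. In particular, the mismatch, false reject and false alarm exponents of $\{\Phi_N'\}$ are at least those of $\{\Phi_N\}$.
\end{theorem}
The proof is in Section~\ref{sec:proofu}. It builds on an observation used in the converse of~\cite{lw}: a test must be able to stop by time $N$ whenever the types resemble a tuple covered by the constraint. For an unknown number of matches, the sequential tests in~\cite{source,zhou26} are guaranteed to meet the bound on $\EE_\theta[\tau]$ only under tuples that are well separated relative to their thresholds. Theorem~\ref{th:unknown} shows that some such relaxation is necessary for any gain in exponent over the best fixed-length tests.

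\section{Proof for the Case of Known Number of Matches (Theorem~\ref{th:main})}\label{sec:proof}
\subsection{Auxiliary Lemmas}
For a tuple $\theta$, define the event $\cA_N(\theta):=\{n\DD(\hT_n\|\theta)<\ell(n)\text{ for all }n\ge1\}$.

\begin{lemma}\label{lem:conc}
The following claims hold.
\begin{enumerate}
\item For every tuple $\theta$, every $n\ge1$ and every $x\in\RR$,
\begin{align}
\PP_\theta\{n\DD(\hT_n\|\theta)\ge x+\ell(n)\}\le e^{-x}(n+N)^{-3}.\label{eq:tail}
\end{align}
Hence $\PP_\theta\{\cA_N(\theta)^c\}\le1/(2N^2)$. On $\cA_N(\theta)$, we have $n\|\hT_n-\theta\|^2=O(\log N)$, uniformly in $\theta$ and $n\le2N$.
\item Let $\nu_N\in\bP_t$ converge to $\nu$, and define
\[
\cG_N:=\cA_N(\nu_N)\cap\Big\{\max_{|n-N|\le m}\|Z_n-Z_N\|\le N^{-1/10}\Big\}.
\]
Then $\PP_{\nu_N}\{\cG_N^c\}=O(N^{-2})$, and $\max_{n\le2N}\|Z_n\|=O(\sqrt{\log N})$ on $\cG_N$. If $h$ is Lipschitz and $\PP_{\nu_N}\{\cE_N\}\to1$, then $\EE_{\nu_N}[h(Z_N)\mathbf 1_{\cE_N}]\to\EE[h(Z^\nu)]$.
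\end{enumerate}
\end{lemma}
\begin{proof}
Since $w_vn\le n_v\le w_vn+1$, the tuple $\hT_n$ takes at most $((\alpha+\beta)n+2)^{(M_1+M_2)|\cX|}$ values, and each value $\mu$ has probability at most $e^{-n\DD(\mu\|\theta)}$. This gives \eqref{eq:tail}. The rest of Claim 1 follows from the union bound and Pinsker's inequality.

For Claim 2, let $I_{v,k}\in\RR^{\cX}$ be the indicator vector of symbol $k$ of sequence $v$. Since $|n/n_v-1/w_v|\le1/(w_vn_v)$,
\begin{align}
n(\hT_{n,v}-\nu_{N,v})=\frac1{w_v}\sum_{k\le n_v}(I_{v,k}-\nu_{N,v})+O(1).\label{eq:walk}
\end{align}
Also, $\nu_{N,i}=\nu_{N,j}$ for $(i,j)\in\cM_t$. Thus, for $|n-N|\le m$, the vector $\sqrt N(Z_n-Z_N)$ is within $O(1)$ of a sum of $O(m)$ bounded, independent, centered vectors. By Hoeffding's inequality, its norm exceeds $N^{2/5}$ with probability $\exp(-\Omega(N^{1/5}))$. A union bound gives the estimate of $\PP_{\nu_N}\{\cG_N^c\}$. The bound on $\|Z_n\|$ follows from Claim 1.

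Since $\gamma(1/\alpha+1/\beta)=1$, equation \eqref{eq:walk} and the Lindeberg central limit theorem show that $Z_N$ converges in distribution to $Z^\nu$. Its second moments are bounded, so $h(Z_N)$ is uniformly integrable. This proves the last assertion.
\end{proof}

The next lemma is Wald's change of measure (cf.\ \cite[Lemma 7]{litan}), written in terms of types.
\begin{lemma}\label{lem:com}
Let $\theta$ have full support, and set $B(\theta):=\sum_v\max_x\log(1/\theta_v(x))$. For every test, every tuple $\nu$, every event $\cE\subset\{\tau<\infty\}$ determined at time $\tau$, and every $x\in\RR$,
\[
\PP_\nu\{\cE,\ \tau\DD(\hT_\tau\|\theta)\le x\}\le e^{x+B(\theta)}\,\PP_\theta\{\cE\}.
\]
\end{lemma}
\begin{proof}
The types maximize the likelihood. Hence, at time $n$, the log-likelihood ratio of $\nu$ to $\theta$ is at most $\sum_vn_vD(\hT_{n,v}\|\theta_v)\le n\DD(\hT_n\|\theta)+B(\theta)$. Apply this bound on $\{\tau=n\}$ and sum over $n$.
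\end{proof}

We also use the following identity. If $\theta$ has full support and $\DD(\mu\|\nu)<\infty$, then
\begin{align}
\DD(\mu\|\theta)=\DD(\mu\|\nu)+\DD(\nu\|\theta)+\sum_vw_v\Big\langle\mu_v-\nu_v,\log\frac{\nu_v}{\theta_v}\Big\rangle,\label{eq:three}
\end{align}
where each inner product is taken over the support of $\nu_v$. The last lemma is proved in Appendix~\ref{app:geo}.

\begin{lemma}\label{lem:geo}
The following claims hold.
\begin{enumerate}
\item If $\nu\in\bP_t\cap\bP_l$ is ambiguous and $t\ne l$, then $\nu$ is an accumulation point of $\cR_t(\nu)\cap\cP_l$.
\item If $\cR_t(\nu)\ne\emptyset$, then $\nu\in\cP_t$ or $\nu$ is ambiguous. In both cases, there is $\tth\in\cP_t$ with $\DD(\nu\|\tth)\le E(\tth)$.
\end{enumerate}
\end{lemma}

\subsection{Achievability}
First let $c:\cP\to(-\infty,\infty]$ be lower semicontinuous and satisfy \eqref{eq:G}. Fix $\cC$ and $\varepsilon$, and consider the test $\Phi_N(c,\cC,\varepsilon)$.

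\subsubsection{Expected Stopping Time}
We show that \eqref{eq:con} holds for all large $N$. Suppose that it does not. Then, along a subsequence, there are a fixed $t$ and tuples $\nu_N\in\bP_t$ such that $\nu_N\to\nu$ and $\EE_{\nu_N}[\tau]>N$.

The set $\cC':=\cC\setminus\cP_t$ is compact. On $\cC$, the function $c$ is bounded below, $0<E_-\le E(\theta)\le E_+$ for some constants $E_\pm$, and the linear functions $W_{t,\theta}$ have bounded norms. Moreover, $\DD(\mu\|\theta)$ is uniformly continuous over all tuples $\mu$ and all $\theta\in\cC$. For $\delta\ge0$ and $b>0$, define
\begin{align}
\cR^\delta&:=\{\theta\in\cC':\DD(\nu\|\theta)\le E(\theta)+\delta\},\\
h_{\delta,b}(z)&:=\max\Big\{-b,\ \sup_{\theta\in\cR^\delta}\frac{W_{t,\theta}(z)-c(\theta)}{E(\theta)}\Big\}.
\end{align}
Each $h_{\delta,b}$ is finite and Lipschitz. As $\delta\downarrow0$, the compact sets $\cR^\delta$ decrease to $\cR^0=\cC\cap\cR_t(\nu)$. The ratio in the supremum is upper semicontinuous in $\theta$, so $h_{\delta,b}\downarrow h_{0,b}$ pointwise. As $b\uparrow\infty$, the function $h_{0,b}$ decreases to a limit no larger than the supremum in \eqref{eq:G}. By monotone convergence, we can fix $b$ and $\delta>0$ such that $h:=h_{\delta,b}$ satisfies
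\begin{align}
\EE[h(Z^\nu)]\le\eta:=\frac{\varepsilon}{4E_+}.\label{eq:eta}
\end{align}

Set $n^*:=N+\lceil\sqrt N(h(Z_N)-2\eta)\rceil$. We claim that $\tau\le n^*$ on $\cG_N$ for large $N$. This is a pathwise bound, so $n^*$ need not be a stopping time. On $\cG_N$, we have $|n^*-N|=O(\sqrt{N\log N})$, which is at most $m$. Condition \eqref{eq:s1} holds at $n^*$ because $G_t(\hT_{n^*})\le\DD(\hT_{n^*}\|\nu_N)$. We check \eqref{eq:s2} in two cases.
\begin{itemize}
\item Let $\theta\in\cC'\setminus\cR^\delta$. Since $\hT_{n^*}\to\nu$ uniformly on $\cG_N$, for large $N$ all these $\theta$ satisfy $\DD(\hT_{n^*}\|\theta)\ge E(\theta)+\delta/2$. Thus $n^*\DD(\hT_{n^*}\|\theta)\ge NE(\theta)+N\delta/4$, which implies \eqref{eq:s2}.
\item Let $\theta\in\cR^\delta$. We may assume that $c(\theta)<\infty$. By \eqref{eq:key}, the inequality $E_t(\theta)\ge E(\theta)$, and the definitions of $\cG_N$ and $h$,
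\begin{align*}
n^*\DD(\hT_{n^*}\|\theta)&\ge n^*E(\theta)-\sqrt N\,W_{t,\theta}(Z_{n^*})\\
&\ge NE(\theta)+\sqrt N\big(E(\theta)(h(Z_N)-2\eta)-W_{t,\theta}(Z_N)\big)-O(N^{2/5})\\
&\ge NE(\theta)-(c(\theta)+\varepsilon/2)\sqrt N-O(N^{2/5}),
\end{align*}
uniformly in $\theta$. Since $\ell(n^*)=O(\log N)$, this implies \eqref{eq:s2}.
\end{itemize}
This proves the claim.

Next, let $n\ge2N$ and suppose that $n\DD(\hT_n\|\nu_N)<\ell(n)$. Then \eqref{eq:s1} holds. Since $\sup_{n\ge2N}\ell(n)/n\to0$, Pinsker's inequality and uniform continuity give, for large $N$ and all $\theta\in\cC'$,
\[
n\DD(\hT_n\|\theta)\ge n\big(\DD(\nu_N\|\theta)-E_-/4\big)\ge\tfrac34nE(\theta)\ge NE(\theta)+nE_-/4.
\]
Hence \eqref{eq:s2} also holds. By \eqref{eq:tail}, we conclude that $\PP_{\nu_N}\{\tau>n\}\le(n+N)^{-3}$ for all $n\ge2N$. Lemma~\ref{lem:conc} and \eqref{eq:eta} now yield
\begin{align*}
\EE_{\nu_N}[\tau]&\le\EE_{\nu_N}[n^*\mathbf 1_{\cG_N}]+2N\,\PP_{\nu_N}\{\cG_N^c\}+\sum_{n\ge2N}\PP_{\nu_N}\{\tau>n\}\\
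&\le N-(\eta-o(1))\sqrt N.
\end{align*}
This contradicts $\EE_{\nu_N}[\tau]>N$.

\subsubsection{Mismatch Probability}
Let $\theta\in\cC\cap\cP_l$. If the test outputs $t\ne l$, then $\theta\in\cC\setminus\cP_t$. The inequality in \eqref{eq:s2} therefore holds at some time for the true tuple $\theta$. Summing \eqref{eq:tail} over $n$ gives
\begin{align}
\Pe(\Phi_N(c,\cC,\varepsilon)|\theta)\le\exp\big(-NE(\theta)+(c(\theta)+\varepsilon)\sqrt N\big).\label{eq:err}
\end{align}

Now let $c$ be regular and satisfy \eqref{eq:G}. Take lower semicontinuous functions $c_k\downarrow c$ and compact sets $\cC_k\uparrow\cP$. Each $c_k$ satisfies \eqref{eq:G} because $c_k\ge c$. Choose $N_1<N_2<\cdots$ such that $\Phi_N(c_k,\cC_k,1/k)$ satisfies \eqref{eq:con} for all $N\ge N_k$. Use this test for $N_k\le N<N_{k+1}$, and use any test with $\tau=N$ for $N<N_1$. Every $\theta\in\cP$ lies in $\cC_k$ for large $k$, so \eqref{eq:err} gives $c_\Phi(\theta)\le\lim_k(c_k(\theta)+1/k)=c(\theta)$. This proves Claim 1.

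\subsection{Converse}\label{sec:conv}
Let $\{\Phi_N\}$ achieve $c$. Fix $t$ and $\nu$ with $\cR_t(\nu)\ne\emptyset$. Then $\nu$ has full support, since it is the projection of a rival. Fix a non-empty finite set $\cF\subset\cR_t(\nu)$ and $\varepsilon>0$. Take $\tth$ from Lemma~\ref{lem:geo}, and define
\begin{align}
r:=N^{-1/3},\qquad\nu_N:=(1-r)\nu+r\tth\in\bP_t.\label{eq:nuN}
\end{align}
By convexity, $\DD(\nu_N\|\tth)\le(1-r)E(\tth)$.

For $\theta\in\cP_l$, consider the event
\begin{align}
\cE_N(\theta):=\big\{\phi\ne l,\ \tau\DD(\hT_\tau\|\theta)\le NE(\theta)-(c(\theta)+\varepsilon)\sqrt N\big\}.\label{eq:bad}
\end{align}
By Lemma~\ref{lem:com} and \eqref{eq:backoff}, its probability under $\nu_N$ is at most $\exp(B(\theta)-\varepsilon\sqrt N/2)$ for large $N$. Let $\cG_N'$ be obtained from $\cG_N$ by removing $\cE_N(\theta)$ for all $\theta\in\cF\cup\{\tth\}$. Then $\PP_{\nu_N}\{(\cG_N')^c\}=O(N^{-2})$. We claim that, for large $N$,
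\begin{align}
\tau\ge N+\sqrt N\,h(Z_N)\ \text{ on }\cG_N',\qquad\text{where }h(z):=\max_{\theta\in\cF}\frac{W_{t,\theta}(z)-c(\theta)-2\varepsilon}{E(\theta)}.\label{eq:claim}
\end{align}
Since $h(Z_N)=O(\sqrt{\log N})$ on $\cG_N'$, this is clear if $\tau>N+m$. Assume that $\tau\le N+m$.

We first show that $\phi=t$. Apply \eqref{eq:three} to $(\hT_\tau,\nu_N,\tth)$ and use Claim 1 of Lemma~\ref{lem:conc}. Since $m=o(N^{2/3})$,
\[
\tau\DD(\hT_\tau\|\tth)\le(N+m)(1-r)E(\tth)+O(\sqrt{N\log N})\le NE(\tth)-\tfrac12N^{2/3}E(\tth).
\]
This is below the threshold in \eqref{eq:bad} for $\tth$. The event $\cE_N(\tth)$ does not occur and $\tth\in\cP_t$, so $\phi=t$.

The decision $t$ is wrong under each $\theta\in\cF$. Since $\cE_N(\theta)$ does not occur,
\[
\tau\DD(\hT_\tau\|\theta)>NE(\theta)-(c(\theta)+\varepsilon)\sqrt N.
\]
We expand the left side by \eqref{eq:key}, with $\Pi_t(\theta)=\nu$ and $E_t(\theta)=E(\theta)$. Bounding the KL divergence by the $\chi^2$ divergence gives
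\[
\tau\DD(\hT_\tau\|\nu)=O(\tau\|\hT_\tau-\nu\|^2)=O(\log N+Nr^2)=O(N^{1/3}).
\]
Therefore
\begin{align}
(\tau-N)E(\theta)\ge\sqrt N\big(W_{t,\theta}(Z_\tau)-c(\theta)-\varepsilon\big)-O(N^{1/3}).\label{eq:low}
\end{align}
As $\|Z_\tau\|=O(\sqrt{\log N})$, this implies $\tau\ge N-m$. Hence $\|Z_\tau-Z_N\|\le N^{-1/10}$. Replacing $Z_\tau$ by $Z_N$ in \eqref{eq:low} costs $O(N^{2/5})$, and \eqref{eq:claim} follows.

The constraint \eqref{eq:con} holds under $\nu_N$, and $\tau\ge0$. Thus Lemma~\ref{lem:conc} gives
\[
0\ge\frac{\EE_{\nu_N}[\tau]-N}{\sqrt N}\ge\EE_{\nu_N}[h(Z_N)\mathbf 1_{\cG_N'}]-\sqrt N\,\PP_{\nu_N}\{(\cG_N')^c\}\longrightarrow\EE[h(Z^\nu)].
\]
Letting $\varepsilon\downarrow0$ proves \eqref{eq:G} with $\cF$ in place of $\cR_t(\nu)$. The affine functions $(W_{t,\theta}-c(\theta))/E(\theta)$, $\theta\in\cR_t(\nu)$, lie in a finite-dimensional space. They have a countable dense subfamily, which has the same pointwise supremum. Letting $\cF$ increase to this subfamily and using monotone convergence proves Claim 2.

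For Claim 3, suppose that $c_\Phi<\infty$ on $\cP$. Then $\max\{c_\Phi,-1\}$ is achievable. Keeping a single rival in \eqref{eq:G} shows that it is non-negative, so $c_\Phi\ge0$. On $\cP_l$, the function $\Pe(\Phi_N|\theta)$ is the uniform limit of the polynomials $\PP_\theta\{\tau\le n,\phi\ne l\}$, because $\PP_\theta\{\tau>n\}\le N/n$. The ratios in \eqref{eq:backoff}, truncated below at $-1$, are therefore continuous. Their limit superior is $c_\Phi$, which is thus regular. The final statement of the theorem follows from Claims 1--3, with $c'=c_\Phi$ for necessity.

\section{Proof for the Case of Unknown Number of Matches (Theorem~\ref{th:unknown})}\label{sec:proofu}
Let $N\ge2$ and let $\mu$ be a possible value of $\hT_N$. Since $\EE_\mu[\tau]\le N$, Markov's inequality gives $\PP_\mu\{\tau\le N\}\ge1/(N+1)$. By Claim 1 of Lemma~\ref{lem:conc}, some $H(\mu)\in\cH$ satisfies
\[
\PP_\mu\{\cA_N(\mu),\ \tau\le N,\ \phi=H(\mu)\}\ge\frac1{2(N+1)|\cH|}.
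\]
Let $\Phi_N'$ output $H(\hT_N)$. This test does not depend on $\theta$.

Fix $\theta$ with full support. The non-zero entries of $\mu$ are $\Omega(1/N)$. On the event above, \eqref{eq:three} and Lemma~\ref{lem:conc} therefore give
\[
\tau\DD(\hT_\tau\|\theta)\le N\DD(\mu\|\theta)+O(\sqrt N\log^{3/2}N),
\]
uniformly in $\mu$. By Lemma~\ref{lem:com},
\[
\PP_\theta\{\hT_N=\mu\}\le e^{-N\DD(\mu\|\theta)}\le\exp\big(O(\sqrt N\log^{3/2}N)\big)\,\PP_\theta\{\phi=H(\mu)\}.
\]
Summing over the polynomially many $\mu$ with $H(\mu)=H$ completes the proof.

\section{Conclusion}\label{sec:conc}
We characterized the second-order performance of sequential tests for statistical sequence matching under a universal bound on the expected stopping time. A loss of order $\sqrt N$ is unavoidable exactly when two tuples have the same closest point in the same wrong hypothesis. When the number of matches is unknown, the same bound removes the benefit of sequentiality at the level of exponents.

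Several questions remain. Firstly, our $o(\sqrt N)$ remainder is not uniform in $\theta$, and we have not determined its order. Secondly, for $K=M_2$, we have evaluated the criterion for zero backoff only in special cases. Finally, condition \eqref{eq:s2} requires an optimization over tuples, and we do not know whether tests of low complexity can attain the same backoff.

\appendices
\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}
Call a pair $(i,j)$ \emph{tied} if $\nu_i=\nu_j$. Thus $\nu\in\bP_s$ iff all pairs in $\cM_s$ are tied. To \emph{split} a tied pair by a function $g:\cX\to\RR$ means to replace its two distributions with
\begin{align}
P\propto\nu_ie^{-(1-a)g},\qquad Q\propto\nu_ie^{ag}.\label{eq:split}
\end{align}
Then $U_{P,Q}=\nu_i$, and $\log(Q/P)$ differs from $g$ by a constant.

\emph{Claim 1.} Let $g$ be small and non-constant. In case (A), the set $\cM_t\setminus\cM_l$ is a single pair, which we split by $g$. In case (B), it consists of two pairs in the class of size four. We split one by $g$ and the other by $-g$. Since $a=1/2$, the two pairs of $\cM_l$ in that class remain matched.

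In both cases, the resulting tuple $\theta^g$ lies in $\cP_l$ and tends to $\nu$ as $g\to0$. Every $s\ne l$ with $\nu\in\bP_s$ has $\cM_s\setminus\cM_l=\cM_t\setminus\cM_l$. For these $s$, we have $\Pi_s(\theta^g)=\nu$ and $E_s(\theta^g)=\DD(\nu\|\theta^g)\to0$. For all other $s\ne l$, we have $E_s(\theta^g)\to E_s(\nu)>0$. Thus $E(\theta^g)=\DD(\nu\|\theta^g)$ for small $g$, that is, $\theta^g\in\cR_t(\nu)$.

\emph{Claim 2.} Let $\theta\in\cR_t(\nu)\cap\cP_l$, so that $\nu=\Pi_t(\theta)$. If $\nu\in\cP_t$, take $\tth=\nu$. Assume that $\nu\notin\cP_t$. We first show that
\begin{align}
s\ne l\ \text{ and }\ \nu\in\bP_s\quad\Longrightarrow\quad\cM_s\setminus\cM_l=\cM_t\setminus\cM_l.\label{eq:star}
\end{align}
For such $s$, we have $\theta\in\cR_s(\nu)$, so $\Pi_s(\theta)=\nu=\Pi_t(\theta)$. The map $\Pi_s$ changes $\theta_v$ exactly when $v$ belongs to a pair in $\cM_s\setminus\cM_l$. For such a pair $(i,j)$, the value $\nu_i=U_{\theta_i,\theta_j}$ determines $\theta_j$, and hence $j$. This proves \eqref{eq:star}.

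Suppose that $\nu_u=\nu_v$ for distinct $u,v$ in the same database. Since $\theta_u\ne\theta_v$, at least one of them is covered by $\cM_t$, and its partner is tied to both $u$ and $v$. As $\nu\notin\cP_t$, it follows that there is a tied pair outside $\cM_t$. Let $p=(i,j)$ be any such pair. There are three cases.
\begin{itemize}
\item Exactly one index of $p$ is covered by $\cM_t$. Say that $i$ is covered by the pair $q$; the other case is symmetric. If $p\in\cM_l$, then $\nu_i=\nu_j=\theta_j=\theta_i$. This forces $q\in\cM_l$, which is impossible because $p$ and $q$ overlap. If $p\notin\cM_l$, then replacing $q$ by $p$ in $\cM_t$ gives a set $\cM_s$ that violates \eqref{eq:star}. So this case does not occur.
\item Neither index is covered. Replace a pair $q\in\cM_t\setminus\cM_l$ by $p$. The resulting set $\cM_s$ consists of tied pairs and omits $q$, so \eqref{eq:star} forces $s=l$. Thus $\cM_l\setminus\cM_t=\{p\}$.
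\item Both indices are covered, by $(i,j')$ and $(i',j)$. Replace these pairs by $p$ and the tied pair $(i',j')$ to obtain $\cM_s$. If $s\ne l$, then \eqref{eq:star} gives $p\in\cM_l$. The pair $(i,j')$ then lies in $\cM_t\setminus\cM_l$ but not in $\cM_s$, contrary to \eqref{eq:star}. Hence $s=l$. With $P:=\theta_i=\theta_j$ and $Q:=\theta_{i'}=\theta_{j'}$, the equality $\nu_i=\nu_{i'}$ reads $U_{P,Q}=U_{Q,P}$. So $(P/Q)^{2a-1}$ is constant. Since $P\ne Q$, we obtain $\alpha=\beta$.
\end{itemize}
Since $p$ was arbitrary, the tied pairs are exactly those in $\cM_t\cup\cM_l$. We saw that indices with equal distributions in one database are tied to a common index. Therefore $\nu$ has form (A) in the second case and form (B) in the third, and $\nu\in\bP_l$. Claim 1, with $t$ and $l$ exchanged, provides $\tth\in\cR_l(\nu)\cap\cP_t$. This tuple satisfies $\DD(\nu\|\tth)=E(\tth)$.

\section{Proof of Theorem~\ref{th:cost}}\label{app:cost}
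\subsection{Claim 1}
The function $V$ is upper semicontinuous on $\cP$, since the functions $V_t$ are continuous and the sets $\{E_t=E\}$ are closed. Hence $c^*$ is upper semicontinuous and thus regular. It remains to verify \eqref{eq:G}.

Write $Z^\nu$ as a linear image of a standard Gaussian vector in dimension $d:=K|\cX|$, and let $\rho$ be the norm of that vector. For $\theta\in\cR_t(\nu)$, the Cauchy--Schwarz inequality gives $W_{t,\theta}(Z^\nu)\le\rho\sqrt{V(\theta)}$. Let $y:=\sqrt{V(\theta)}/E(\theta)$. Since $\psi$ is increasing,
\begin{align}
\frac{W_{t,\theta}(Z^\nu)-c^*(\theta)}{E(\theta)}\le y(\rho-\psi(y))-2\le\int_0^\infty(\rho-\psi(x))_+\,\mathrm dx-2.\label{eq:env}
\end{align}
Gaussian concentration~\cite[Theorem 5.6]{blm} gives $\PP\{\rho>\sqrt d+x\}\le e^{-x^2/2}$ for $x\ge0$. Integrating, we obtain $\EE[(\rho-\sqrt d-x)_+]\le2e^{-x^2/2}$. Thus the integral in \eqref{eq:env} has mean at most
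\[
\int_0^\infty\frac{2\,\mathrm dx}{(e+x)\log^2(e+x)}=2.
\]
So $c^*$ satisfies \eqref{eq:G} and is achievable.

The test $\Phi_N^0$ stops at the first $n\ge N-1$ with $\min_sG_s(\hT_n)\le f(n)$, where $f(n)=\Theta(n^{-1}\log n)$, and outputs a minimizer. Given $\theta\in\cP_l$, choose $(t,\nu)$ with $\theta\in\cR_t(\nu)$, and take $r$ and $\nu_N$ from \eqref{eq:nuN}. Set
\[
\zeta:=\zeta_0\sqrt{N^{-1}\log N},\qquad\mu:=(1-\zeta)\nu_N+\zeta\theta,
\]
and let $\mu'$ be a possible value of $\hT_{N-1}$ within $O(1/N)$ of $\mu$. We have $G_t(\mu')\le\DD(\mu'\|\nu_N)=O(\zeta^2)$. This is at most $f(N-1)$ for a small constant $\zeta_0>0$ and large $N$.

For $(i,j)\in\cM_l\setminus\cM_t$, we have $\tth_i\ne\tth_j$. Since $\zeta=o(r)$, it follows that $\|\mu'_i-\mu'_j\|=\Omega(r)$. By Pinsker's inequality, $G_l(\mu')=\Omega(r^2)$, which exceeds $f(N-1)$. Hence the test errs when $\hT_{N-1}=\mu'$.

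By convexity and \eqref{eq:id},
\[
\DD(\mu\|\theta)\le(1-\zeta)\big(E(\theta)+\DD(\nu_N\|\nu)\big)\le(1-\zeta)E(\theta)+O(r^2).
\]
The lower bound on the probability of a type now gives
\[
\log\Pe(\Phi_N^0|\theta)\ge-N\DD(\mu\|\theta)-O(\log N)\ge-NE(\theta)+N\zeta E(\theta)-O(N^{1/3}),
\]
which is \eqref{eq:old}.

\subsection{Claim 2}
Every $\theta\in\cR_t(\nu)$ is obtained from $\nu$ by splitting the pairs of $\cM_t$ as in \eqref{eq:split}. The splitting functions $g=(g_{ij})$ are unique under the normalization $\langle\nu_i,g_{ij}\rangle=0$, and $g\ne0$. Substituting \eqref{eq:split} into the definition of $J$ gives
\begin{align}
E(\theta)=L(g):=\sum_{(i,j)\in\cM_t}\Big(\alpha\log\langle\nu_i,e^{-(1-a)g_{ij}}\rangle+\beta\log\langle\nu_i,e^{ag_{ij}}\rangle\Big).\label{eq:L}
\end{align}
Let $\theta'\ne\theta$ be another rival, with splitting functions $g'$, and set
\[
\Delta:=\frac{W_{t,\theta}(Z^\nu)}{E(\theta)}-\frac{W_{t,\theta'}(Z^\nu)}{E(\theta')}.
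\]
If $\Delta$ had zero variance, then $g/L(g)=g'/L(g')$, because $\nu$ has full support. We would then have $g'=xg$ and $L(xg)=xL(g)$ for some $x>0$. The function $x\mapsto L(xg)$ is strictly convex and vanishes at zero, so $x=1$ and $\theta=\theta'$, a contradiction. Thus $\Delta$ is a non-degenerate Gaussian variable.

Keeping only $\theta$ and $\theta'$ in \eqref{eq:G}, and using $\max\{x,x'\}=x'+(x-x')_+$, we obtain
\begin{align}
\EE\bigg[\Big(\Delta-\frac{c(\theta)}{E(\theta)}+\frac{c(\theta')}{E(\theta')}\Big)_+\bigg]\le\frac{c(\theta')}{E(\theta')}.\label{eq:two}
\end{align}
The left side is positive, so $c(\theta')>0$. On the other hand, if every set $\cR_t(\nu)$ has at most one element, then $c\equiv0$ satisfies \eqref{eq:G} and is achievable.

Finally, fix $\theta_0\in\cP$ and $\varepsilon>0$. For large $\lambda$, take $c^*+\lambda E$ and lower its value at $\theta_0$ to $\varepsilon$. Lowering one value preserves lower semicontinuity, and hence regularity. Condition \eqref{eq:G} needs to be checked only for the finitely many $(t,\nu)$ with $\theta_0\in\cR_t(\nu)$. For each of these, the left side of \eqref{eq:G} tends to $-\varepsilon/E(\theta_0)<0$ as $\lambda\to\infty$, by \eqref{eq:env} and monotone convergence. The modified function is therefore achievable for large $\lambda$.

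\subsection{Claim 3}
The first assertion follows from Lemma~\ref{lem:geo}. Taylor expansion of a summand of \eqref{eq:L} shows that, as $P$ and $Q$ tend to a common limit with full support,
\begin{align}
J(P,Q)=(1+o(1))\,\frac\gamma2\,\mathrm{Var}_{U_{P,Q}}\Big[\log\frac{Q(X)}{P(X)}\Big].\label{eq:taylor}
\end{align}
Let $\theta\to\nu$ within $\cR_t(\nu)$, and write $E=E(\theta)\to0$. By \eqref{eq:taylor}, $V_s(\theta)=(2+o(1))E$ for every $s$ with $E_s(\theta)=E$. Hence $c^*(\theta)=(1+o(1))\sqrt{2E\log(1/E)}$.

For the lower bound, fix $\theta'\in\cR_t(\nu)$ and let $k_0:=c(\theta')/E(\theta')$, which is positive by Claim 2. The standard deviation $\sigma$ of $\Delta$ satisfies
\[
\sigma=\frac{\sqrt{V_t(\theta)}}{E}+O(1)=(1+o(1))\sqrt{2/E}.
\]
Let $\mathsf Q$ be the standard Gaussian tail function. By \eqref{eq:two},
\[
k_0\ge\EE\Big[\Big(\Delta-\frac{c(\theta)}E\Big)_+\Big]\ge\sigma\,\mathsf Q\Big(1+\frac{c(\theta)}{E\sigma}\Big).
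\]
Since $\mathsf Q^{-1}(k_0/\sigma)=(1+o(1))\sqrt{2\log\sigma}$, we conclude that
\[
c(\theta)\ge(1-o(1))\,E\sigma\sqrt{2\log\sigma}=(1-o(1))\sqrt{2E\log(1/E)}.
\]

\end{document}
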